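# SHARP SIMULATION BUDGETS FOR REPLACING A KNOWN DISTRIBUTION FUNCTION UNDER A POSITIVE HÖLDER RELATIVE DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many procedures that compare a real system with a model, including the $m$-spacing estimator of the Kullback-Leibler (KL) divergence, evaluate the model's distribution function at the $n$ real observations. When the model is a simulator, this function is seen only through $s$ simulated outputs. We determine how large $s$ must be to recover the transformed observations, in the sense of generating a sample whose law approaches theirs in total variation. The outputs are univariate, continuous and i.i.d. Their density ratio, as a function of the simulator's quantile level, is assumed to be $\beta$-Hölder and bounded away from zero. Uniformly over this class, all $n$ observations are recoverable if and only if $s/(n^{1+1/(4\beta+2)}+n^{1/\beta})\to\infty$. For $\beta\le1$, a growing number $N$ with $\limsup N/n<1$ is recoverable if and only if $s/N^{1/\beta}\to\infty$. For $\beta>1$, the recoverable number is $(1/n+\Lambda/s)^{-1}$ to first order, where $\Lambda\ge1$ is explicit and equals one only for an exact simulator. Limit theorems for a known distribution function then transfer to the recovered sample without further analysis.

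## 1 INTRODUCTION

This paper asks how many runs of a stochastic simulator are as useful as a formula for its output distribution. The question arises whenever observations $X_1,\dots,X_n$ of a real system are compared with a simulator. If the simulator's cumulative distribution function (cdf) $G$ were known, we could form the probability integral transforms (PITs) $G(X_i)$ and apply any one-sample method to them, such as a goodness-of-fit test, a multiple testing rule or a divergence estimator. In practice we have only $s$ simulated outputs, and we must choose $s$.

He and Song (2021) study this choice for an $m$-spacing estimator of the KL divergence. They prove central limit theorems (CLTs) with $G$ known, and then replace $G$ by the empirical cdf. The CLTs survive if $s=\omega(n^3/m^2)$ when the two distributions differ, and if $s=\omega(n^3/m)$ when they agree. Here $s=\omega(a)$ means $s/a\to\infty$. Given their restrictions on $m$, these conditions require $s=\omega(n^2)$ and $s=\omega(n^{8/3})$, respectively.

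Sharper answers are known for individual tasks. Berrett and Samworth (2023) construct efficient estimators of two-sample functionals, with variances of the form $v_1/n+v_2/s$. Holzmann and Meister (2026) obtain minimax rates for the density ratio, and a CLT for the KL divergence, when only the ratio is smooth. Mary and Roquain (2022) find the size of a null sample that suffices to imitate the Benjamini-Hochberg procedure. Gerber and Polyanskiy (2024) describe the trade-off between real and simulated data in testing between two simulators, and Hájek (1974) shows that ranks retain the best Bahadur slopes.

Each of these results fixes a task. The comparison of experiments (Le Cam 1986) treats all tasks together. It has been carried out for density estimation against Gaussian models (Nussbaum 1996; Carter 2002; Brown et al. 2004) and for the value of additional observations (Low and Zhou 2007; Axelrod et al. 2022). We know of no corresponding result that compares a simulated $G$ with a known one.

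We call $N$ PITs *recoverable* if the two samples can be turned into $N$ numbers whose joint law approaches that of $G(X_1),\dots,G(X_N)$ in total variation, uniformly over the model. We consider continuous, univariate, independent and identically distributed (i.i.d.) outputs. The density of $G(X_i)$ is assumed to lie in a $\beta$-Hölder ball and to be bounded away from zero. In this setting we prove three results.

1. All $n$ PITs are recoverable if and only if $s=\omega(n^{1+1/(4\beta+2)}+n^{1/\beta})$ (Theorem 8). In the Lipschitz case the threshold is $n^{7/6}$.
2. If $\beta\le1$, $N\to\infty$ and $\limsup N/n<1$, then $N$ PITs are recoverable if and only if $s=\omega(N^{1/\beta})$ (Theorem 10).
3. If $\beta>1$, the recoverable number is $(1/n+\Lambda/s)^{-1}$ to first order, however $n$ and $s$ tend to infinity (Theorem 11). The constant $\Lambda$ solves a variational problem and is at least the maximum of the density ratio.

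Thus $s=\omega(n)$, which makes the simulation error negligible for a regular functional, does not by itself make it negligible for all procedures. Moreover, a budget proportional to $n$ recovers a positive fraction of the PITs exactly when $\beta>1$.

Several of our devices are borrowed. Replacing ranks by fresh order statistics is due to Bell and Doksum (1965). Converting two halves of a sample in turn follows Nussbaum (1996), and our jittering and smoothing of cell counts follow Carter (2002). Filling out a sample with draws from an estimate appears in Low and Zhou (2007) and Axelrod et al. (2022). Those papers and Brown and Zhang (1998) also obtain lower bounds by accumulating losses over many coordinates.

Section 2 sets up the problem and collects preliminary results. Section 3 finds the budget that recovers all $n$ PITs, and Section 4 treats smaller budgets. Section 5 returns to the spacing estimator.

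## 2 BACKGROUND

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_s\sim G$ be independent. We write $F=R\circ G$ with $R(t)=\int_0^t\rho$, where $\rho$ is the *relative density* (Handcock and Morris 1999). Then $U_i=G(X_i)$ has density $\rho$, and $V_j=G(Y_j)$ is uniform. If $F$ and $G$ have densities $f$ and $g$, then $\rho(G(x))=f(x)/g(x)$ and $D(f\|g)=\int_0^1\rho\log\rho$. The ranks in the pooled sample are almost surely those of the $U_i$ and $V_j$, so their law depends only on $\rho$.

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$ and $\alpha=\min(\beta,1)$. Let $\|\rho\|_{C^\beta}$ be the largest of $\|\rho\|_\infty,\dots,\|\rho^{(\ell)}\|_\infty$ and the $(\beta-\ell)$-Hölder constant of $\rho^{(\ell)}$. Fix constants $0<b<1<L$.

**Assumption 1** The cdf $G$ is continuous, and $\rho$ belongs to the set $\Theta_\beta$ of densities on $[0,1]$ with $\rho\ge b$ and $\|\rho\|_{C^\beta}\le L$.

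Positive Lipschitz densities $f$ and $g$ on a common compact interval satisfy Assumption 1 with $\beta=1$ and suitable $b$ and $L$. Our procedures may depend on $\beta$, $b$ and $L$.

Let $P_{\rho,G}$ be the law of the two samples, and let $Q_\rho^N$ be the law of $N$ i.i.d. draws from $\rho$. The quantity we study is the Le Cam deficiency

$$\delta(n,s,N)=\inf_{\mathcal K}\ \sup_{\rho,G}\ \mathrm{TV}\big(\mathcal KP_{\rho,G},\,Q_\rho^N\big).\tag{1}$$

The infimum is over randomized maps (Markov kernels), and the supremum is over pairs satisfying Assumption 1. Recoverability means $\delta\to0$. In that case any rule based on $N$ exact PITs can be run on the output of $\mathcal K$. Its law, and its risk under every loss with values in $[0,1]$, change by $o(1)$. Clearly $\delta$ is nonincreasing in $n$ and $s$, and nondecreasing in $N$.

We use $c$ and $C$ for positive constants, and all $O_P$ and $o_P$ bounds are uniform under Assumption 1. We write $\approx$ when the total variation distance between two laws tends to zero uniformly. For conditional laws, the convergence is in probability. The relation is preserved by applying a common randomized map and by integrating out conditioning variables.

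The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2/2\le\mathrm{TV}\le H$. Over product measures, $H^2$ is subadditive and $1-H^2/2$ is multiplicative. Suppose $P,P'$ are mixtures of laws $P_{\rho,G}$, and $Q,Q'$ are the corresponding mixtures of the $Q^N_\rho$. The triangle and data processing inequalities give

$$H(Q,Q')\le H(P,P')+2\sqrt{2\delta(n,s,N)}.\tag{2}$$

Let $\Pi(\lambda)$ be the law of a Poisson process on $[0,1]$ with intensity $\lambda$. Then

$$H^2\big(\Pi(\lambda),\Pi(\lambda')\big)\le\int(\lambda-\lambda')^2/\lambda'.\tag{3}$$

If $(n-\nu)/\sqrt n\to\infty$, keeping a Poisson$(\nu)$ number of $n$ draws from $\rho$ gives a process $\approx\Pi(\nu\rho)$. Conversely, if $(\mu-N)/\sqrt\mu\to\infty$, choosing $N$ points of $\Pi(\mu\rho)$ in random order gives a sample $\approx Q^N_\rho$.

We need the following strong approximation.

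**Lemma 2** (Csörgő and Révész 1978) For each $s$, the uniform order statistics $V_{(1)},\dots,V_{(s)}$ can be defined jointly with a Brownian bridge $B$ so that
$$\sup_{0<t\le1}\big|V_{(\lceil ts\rceil)}-t-B(t)/\sqrt s\big|=O_P(\log s/s).$$

The next two bounds are standard. We denote the Frobenius (Hilbert-Schmidt) norm by $\|\cdot\|_F$.

**Lemma 3** (a) If $M$ is Poisson with mean $\lambda\ge1$ and $J$ is an independent uniform variable on $(-1/2,1/2)$, then the squared Hellinger distance between the law of $M+J$ and $\mathcal N(\lambda,\lambda)$ is at most $C/\lambda$.

(b) If $\Sigma$ is positive definite, then
$$\mathrm{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le C\big(|\Sigma^{-1/2}(a'-a)|+\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\big).$$

*Proof.* For (a), consider a point $\lambda+z\sqrt\lambda$ with $|z|\le\lambda^{1/10}$. By Stirling's formula, the log ratio of the two densities there is $O((1+|z|^3)/\sqrt\lambda)$. Both laws give mass $O(1/\lambda)$ to the remaining points, and integration proves the claim. Part (b) is trivial if the Frobenius norm exceeds $1/2$. Otherwise it follows from the KL divergence of normal laws and Pinsker's inequality. □

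Part (a) lets us exchange $K$ independent Poisson counts with means of order $n/K$ for independent normal variables, provided $K^2/n\to0$. In one direction we add independent copies $J_j$ of $J$. In the other we round to the nearest nonnegative integer.

For an integer $K$, put $t_j=j/K$ and $I_j=(t_{j-1},t_j]$. For a function $A$, write $\Delta_jA=A(t_j)-A(t_{j-1})$. We also use

$$p_j=\Delta_jR,\qquad q_j=V_{(\lceil st_j\rceil)}\ \ (0<j<K),\qquad \pi_j=R(q_j)-R(q_{j-1}),\tag{4}$$

with $q_0=0$ and $q_K=1$. All our constructions start from a pilot estimate $\hat\rho$, whose cdf and cell masses are denoted by $\hat R$ and $\hat p_j$.

**Lemma 4** Suppose Assumption 1 holds and $s\ge cn$. There is an estimate $\hat\rho\in\Theta_\beta$, based on ranks, whose error $w=\rho-\hat\rho$ satisfies
$$\|R-\hat R\|_\infty=O_P(n^{-1/2}),\quad \|w\|_2^2=O_P\big(n^{-\frac{2\beta}{2\beta+1}}+s^{-\alpha}\big),\quad \|w\|_\infty=O_P\big(n^{-\frac{\beta}{2\beta+2}}\big).$$
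If $\beta>1$, then also $\|w'\|_\infty=o_P(1)$.

*Proof.* For $0<t<1$, let $\tilde R(t)$ be the fraction of the $X_i$ that do not exceed $Y_{(\lceil ts\rceil)}$. Put $\tilde R(0)=0$ and $\tilde R(1)=1$. The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality gives $\|\tilde R-R\|_\infty=O_P(n^{-1/2})$.

Take $K=\lceil n^{1/(2\beta+1)}\rceil$ and $\xi_j=q_j-t_j$. The moments of Beta laws give $\mathbb E\xi_j^2=O(1/s)$ and $\mathbb E(\xi_j-\xi_{j-1})^2=O(1/(Ks))$. Given the simulated sample, $\Delta_j\tilde R$ has mean $\pi_j$ and variance at most $\pi_j/n$. Extending $\rho$ by constants outside $[0,1]$ and translating $I_j$ by $\xi_{j-1}$, we find
$$|\pi_j-p_j|\le L|\xi_{j-1}|^\alpha/K+L|\xi_j-\xi_{j-1}|.$$
Hence $K\sum_j\mathbb E(\Delta_j\tilde R-p_j)^2=O(r_n)$, where $r_n=n^{-2\beta/(2\beta+1)}+s^{-\alpha}$.

Choose $\hat\rho$ in the compact set $\Theta_\beta$ to minimize
$$n\|\tilde R-\hat R\|_\infty^2+r_n^{-1}K\sum_j(\Delta_j\tilde R-\hat p_j)^2.$$
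This criterion is $O_P(1)$ at the true density. Therefore $\|R-\hat R\|_\infty=O_P(n^{-1/2})$ and $K\sum_j(p_j-\hat p_j)^2=O_P(r_n)$.

Now let $I\subset[0,1]$ be a union of $\ell+1$ adjacent intervals $I'$ of length $h$. A polynomial of degree at most $\ell$ is determined by its integrals over these intervals. Equivalence of norms, applied to the Taylor polynomial of $w$, gives
$$\sup_I|w^{(k)}|\le Ch^{-k}\Big(h^{-1}\max_{I'}\Big|\int_{I'}w\Big|+h^\beta\Big),\qquad 0\le k\le\ell.$$
Taking $h=1/K$, squaring and summing over the cells proves the $L^2$ bound. Taking $h=n^{-1/(2\beta+2)}$ proves the other two bounds. □

## 3 REPLACING KNOWN G WITHOUT LOSS

Substituting the empirical cdf for $G$ makes the transformed observations cluster. When $F=G$, two real outputs fall in the same simulated spacing with probability $2/(s+2)$. This is about twice the probability that two exact PITs share a cell of width $1/(s+1)$. We avoid the effect by redrawing all spacings of the pooled sample.

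**Lemma 5** Suppose Assumption 1 holds, $s=\omega(n^{1/\alpha})$ and $(n-\nu)/\sqrt n\to\infty$. Let $\hat\rho\in\Theta_\beta$ be independent of the data, with $\|R-\hat R\|_\infty=O_P(n^{-1/2})$. Put $\kappa=2\nu/s$ and $\eta=\kappa\rho/(1+\kappa\rho)$. From the ranks one can generate a point process whose law given $\hat\rho$ is $\approx\Pi(\lambda)$, where

$$\lambda=\nu\rho\,\frac{1+\kappa\hat\rho}{1+\kappa\rho}=\nu(\rho-\eta w).\tag{5}$$

*Proof.* We may assume that the $U_i$ and $V_j$ form independent processes $\Pi(\nu\rho)$ and $\Pi(s/2)$. Let $T_1<\dots<T_M$ be the pooled points. Given $M$, they are order statistics from the density $(1+\kappa\rho)/(1+\kappa)$. Given the points, the labels that mark real observations are independent Bernoulli variables with means $\eta(T_i)$. The ranks reveal these labels.

Draw fresh order statistics $\hat T_1<\dots<\hat T_M$ from $(1+\kappa\hat\rho)/(1+\kappa)$, and output those $\hat T_i$ whose index is labeled real. If the label means were $\eta(\hat T_i)$, the output would be a thinning of $\Pi(s(1+\kappa\hat\rho)/2)$ and would have law $\Pi(\lambda)$ exactly.

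Both pooled densities are at least $b$, and their cdfs differ by at most $\kappa\|R-\hat R\|_\infty=O_P(s^{-1/2})$. The DKW inequality therefore gives $\max_i|T_i-\hat T_i|=O_P(s^{-1/2})$. Given both sets of points, the squared Hellinger distance between the two label laws is at most
$$C\kappa\sum_i|\rho(T_i)-\rho(\hat T_i)|^2=O_P(ns^{-\alpha})=o_P(1).\qquad\square$$

Two errors appear here: the shrinkage toward the pilot in (5), and the displacement of the points by $s^{-1/2}$. The next two lemmas show that each reflects a limit on all procedures.

**Lemma 6** If $s=O(n^{1+1/(4\beta+2)})$, then $\liminf\delta(n,s,n)>0$.

*Proof.* Let $K=\lceil n^{1/(2\beta+1)}\rceil$. By monotonicity we may take $s\asymp n\sqrt K$. Fix infinitely differentiable 1-periodic functions $\varphi$ and $u$ that vanish near the integers. We require $|\varphi|\le1$, $\int_0^1\varphi=0$, and $\varphi(y)=y-1/2$ on $[1/4,3/4]$. We also require that $u\ge0$ is nonzero and vanishes on $[0,1]\setminus[1/3,2/3]$.

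Draw independent uniform signs $\theta_j,\tau_j$ for $j\le K$. On $I_j$ define
$$\rho_\theta(t)=1+a\theta_j\varphi(Kt),\qquad G_\tau(x)=x+d\,\tau_ju(Kx)/K,$$
where $a=c_0K^{-\beta}$ and $d=\sqrt{K/s}$. For small $c_0$ and large $n$, Assumption 1 holds. We have $na^2\asymp K=sd^2$ and $d=O(a)$. Both $F$ and $G_\tau$ map each $I_j$ onto itself.

For $z\in[0,1]^n$, put
$$A_j(z)=\sum_{i:z_i\in I_j}\operatorname{artanh}\big(a\varphi(Kz_i)\big),\qquad S(z)=\sum_j\big(\theta_j-\tanh A_j(z)\big)^2.$$
Let $\mathcal D$ denote the data, $U=(G_\tau(X_i))_{i\le n}$ the exact PITs, and $U^*$ the output of any kernel. We show that $S(U^*)$ tends to be larger than $S(U)$.

The likelihood factorizes over the cells, so the pairs $(\theta_j,\tau_j)$ are independent given $(\mathcal D,U^*)$. Bayes' formula gives $\mathbb E[\theta_j\mid\mathcal D,\tau]=\tanh A_j(U)$. With $W=\sum_j\operatorname{Var}(\theta_j\mid\mathcal D)$, the law of total variance yields

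$$\mathbb EW-\mathbb ES(U)=\sum_j\mathbb E\operatorname{Var}\big(\tanh A_j(U)\mid\mathcal D\big).\tag{6}$$

Conditioning further on $\theta$ and on all $\tau_k$ with $k\ne j$ can only decrease the $j$th term. That term is therefore at least
$$\mathbb E\big[v(1-v)(\tanh A^+-\tanh A^-)^2\big].$$
Here $v$ is the conditional probability that $\tau_j=1$, and $A^\pm$ are the values of $A_j(G_\tau(X))$ for $\tau_j=\pm1$. Three estimates hold given the signs, uniformly in $j$.

- The log odds $\log(v/(1-v))$ are a sum of $n+s$ independent log likelihood ratios. Each is $O(d)$ on $I_j$ and zero elsewhere, so each has mean and variance $O(d^2/K)$. The sum is $O_P(1)$.
- The variable $A_j(U)$, which is one of $A^\pm$, has mean and variance $O(na^2/K)=O(1)$.
- Since $\varphi$ has slope one near the support of $u$,
$$A^+-A^-\asymp ad\sum_{i:X_i\in I_j}u(KX_i).$$
With probability tending to one, this has order $adn/K\asymp\sqrt{n/s}$.

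Hence each term of (6) is at least $cn/s$, and $\mathbb EW-\mathbb ES(U)\ge c_1\sqrt K$ for some $c_1>0$.

We next bound the variances. Generate all observations by inversion from independent uniform variables. Changing $(\theta_j,\tau_j)$ affects only cell $j$, and changes $W$ and $S(U)$ by $O(1)$. Changing one real observation affects at most two cells. It multiplies their posterior weights by $1+O(a)$, and changes $W$ and $S(U)$ by $O(a)$. Changing one simulated observation changes $W$ by $O(d)$. By the Efron-Stein inequality, both variances are $O(K+na^2+sd^2)=O(K)$.

Since $\mathbb E[S(U^*)\mid\mathcal D,U^*]\ge W$, the variable
$$S'=S(U^*)-\mathbb E[S(U^*)\mid\mathcal D,U^*]+W$$
is at most $S(U^*)$. It has mean $\mathbb EW$ and, by conditional independence, variance $O(K)$. Put
$$Z_0=\frac{S(U)-\mathbb ES(U)}{\sqrt K},\qquad Z_1=\frac{S(U^*)-\mathbb ES(U)}{\sqrt K},\qquad Z_2=c_1+\frac{S'-\mathbb ES'}{\sqrt K}.$$
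Then $Z_1\ge Z_2$, $\mathbb EZ_0=0$ and $\mathbb EZ_2=c_1$, and $Z_0$ and $Z_2$ have bounded second moments. Let $\psi$ be truncation to $[-T,T]$. Because $|x-\psi(x)|\le x^2/T$, a large constant $T$ gives $\mathbb E\psi(Z_1)-\mathbb E\psi(Z_0)\ge c_1/2$. The laws of $(\theta,U^*)$ and $(\theta,U)$ are therefore at least $c_1/(4T)$ apart in total variation. □

**Lemma 7** Suppose $\beta\le1$, $s\to\infty$ and $N\ge cs^\beta$. Then $\liminf\delta(n,s,N)>0$, however large $n$ is.

*Proof.* Fix an infinitely differentiable $u$, compactly supported in $(0,1)$, with $u=1/2$ on $[1/4,3/4]$. For a constant $A\ge1$, let $k=\lceil A\sqrt s\rceil$ and $a=c_0k^{-\beta}$. For $j\in\{-1,0,1\}$ define
$$\Phi_j(t)=t+ju(t)/k,\qquad G_j=\Phi_j^{-1},\qquad \rho_j=\big(1+a\cos(2\pi k\Phi_j)\big)\Phi_j'.$$
Assumption 1 holds for large $s$ if $c_0$ is small, and $c_0$ can be chosen independently of $A$. All three pairs have the same $F$, with density $\rho_0$. Write $P_j$ for the data laws and $Q_j$ for the laws of $N$ PITs. Let $\bar P$ and $\bar Q$ be their averages over $j=\pm1$.

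On $[1/4,3/4]$ we have $\rho_0=1+a\cos(2\pi kt)$ and $\rho_1=\rho_{-1}=1-a\cos(2\pi kt)$. Collapse all values outside this interval to one symbol. Then $Q_1$ and $Q_{-1}$ have the same image, and data processing gives
$$H^2(Q_0,\bar Q)\ge2-2(1-ca^2)^N\ge cA^{-2\beta}\ge cA^{-2},$$
with constants independent of $A$.

The density of $G_j$ is $g_j=1-ju'/k+O(k^{-2})$. Since $\int(g_j-1)=0$, we have $\int g_ig_j=1+ij\|u'\|_2^2/k^2+O(k^{-3})$. Bounding $H^2$ by the $\chi^2$ divergence,
$$H^2(P_0,\bar P)\le\frac14\sum_{i,j=\pm1}\Big(\int g_ig_j\Big)^s-1\ \longrightarrow\ \cosh\big(\|u'\|_2^2/A^2\big)-1\le CA^{-4}.$$
By (2), $2\sqrt{2\delta}\ge c/A-C/A^2-o(1)$. This is bounded away from zero once $A$ is large. □

We can now state the first main result.

**Theorem 8** Let $\beta>0$ and $n\to\infty$. Under Assumption 1, $\delta(n,s,n)\to0$ if and only if

$$s=\omega\big(n^{1+1/(4\beta+2)}+n^{1/\beta}\big).\tag{7}$$

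When (7) holds, recovery is possible from the ranks alone.

*Proof.* Suppose (7) fails, and pass to a subsequence on which $s=O(n^{1+1/(4\beta+2)}+n^{1/\beta})$. If the first exponent is at least the second, apply Lemma 6. Otherwise $\beta<1$. We may then increase $s$ to order $n^{1/\beta}$ and apply Lemma 7.

Now suppose (7) holds, so that $s^{-\alpha}=o(1/n)$. Assume first that an independent pilot with the properties in Lemma 4 is available. Let $a=\sqrt n\log n$, apply Lemma 5 with $\nu=n-a$, and superpose an independent process $\Pi(2a\hat\rho)$. The resulting intensity is $(n+a)\rho-(\nu\eta+2a)w$. By (3), the squared Hellinger distance from $\Pi((n+a)\rho)$ is at most
$$C(n\kappa^2+\log^2n)\|w\|_2^2=O_P\Big(\frac{n^{2+1/(2\beta+1)}}{s^2}+\frac{\log^2n}{n^{2\beta/(2\beta+1)}}\Big)=o_P(1).$$
Choosing $n$ of the points gives a sample whose law given the pilot is $\approx Q_\rho^n$.

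To obtain the pilots, split both samples into halves. Convert the second halves using a pilot computed from the first halves. Up to $o(1)$ in total variation, the output is an exact sample from $\rho$ that is independent of the first halves. Rank this output against $s$ fresh uniform variables and apply Lemma 4 to obtain a new pilot. Use that pilot to convert the first halves. The two outputs together have law $\approx Q^n_\rho$. □

The two exponents in (7) cross at $\beta=(1+\sqrt{33})/8\approx0.843$. The threshold is superlinear for every $\beta$, and it is subquadratic exactly when $\beta>1/2$. Both lower bounds use only infinitely differentiable cdfs $G$ whose densities tend uniformly to one.

**Corollary 9** Over $\Theta_\beta$, observing the pooled ranks is asymptotically equivalent, in Le Cam's sense, to observing $n$ exact PITs if and only if (7) holds.

*Proof.* Exact PITs generate the ranks when pooled with $s$ fresh uniform variables. The other direction is Theorem 8. □

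## 4 EXTENSION TO SMALLER SIMULATION BUDGETS

When (7) fails, we can still ask how many PITs are recoverable. Giving up a small fraction of them leaves room to undo the shrinkage in (5). For $\beta\le1$, only the obstruction in Lemma 7 then remains.

**Theorem 10** Suppose Assumption 1 holds with $\beta\le1$. If $N\to\infty$ and $\limsup N/n<1$, then $\delta(n,s,N)\to0$ if and only if $s=\omega(N^{1/\beta})$. In that case the ranks suffice.

*Proof.* Necessity follows from Lemma 7 and monotonicity in $s$.

For sufficiency, fix $\varepsilon\in(0,1/4)$ with $N\le(1-4\varepsilon)n$ for large $n$. Discard real observations so that this inequality still holds and $n\asymp N$. If $\beta\le4/5$, then (7) holds and Theorem 8 applies. We therefore assume $\beta>4/5$, and discard simulated outputs so that $s\le n^{4/3}$. We still have $s=\omega(n^{1/\beta})$.

Compute a pilot from $\lfloor\varepsilon n\rfloor$ real outputs and half of the simulated ones, and condition on it. Apply Lemma 5 to the remaining data with $\nu=(1-2\varepsilon)n$. We may treat the output as $\Pi(\lambda)$, with $\kappa\asymp n/s\to0$. For $K=\lceil(n\kappa)^{1/(2\beta)}\rceil$ we have

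$$n\kappa^2K^{-2\beta}\le\kappa\to0,\qquad K^2/n=O(n^{1/\beta}/s)\to0.\tag{8}$$

We first correct the cell counts $M_j$, which are independent Poisson variables with means $\lambda_j=\int_{I_j}\lambda$. Let $c_j=\kappa\hat\rho(t_j)/(1+\kappa\hat\rho(t_j))$. On $I_j$ we have $|\eta-c_j|\le C\kappa(\|w\|_\infty+K^{-\beta})$. Thus (5) gives
$$\lambda_j=\nu\big\{(1-c_j)p_j+c_j\hat p_j+e_j\big\},$$
where

$$nK\sum_je_j^2\le Cn\kappa^2\big(\|w\|_\infty^2+K^{-2\beta}\big)\|w\|_2^2=o_P(1).\tag{9}$$

The last step uses (8), Lemma 4 and the inequality $1/(\beta+1)<2\beta/(2\beta+1)$, which holds for $\beta>4/5$.

Let $\mu=(1-3\varepsilon)n$ and form
$$Z_j=\frac{\mu\,(M_j+J_j-\nu c_j\hat p_j)}{\nu(1-c_j)}+E_j,\qquad E_j\sim\mathcal N\Big(0,\ \mu\hat p_j\Big\{1-\frac{\mu}{\nu(1-c_j)^2}\Big\}\Big),$$
with independent $E_j$. These variances are positive for large $n$. By Lemma 3(a), the vector $Z$ is approximated in total variation by independent normal variables with respective means and variances
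$$\mu p_j+\frac{\mu e_j}{1-c_j},\qquad \mu\hat p_j+\frac{\mu^2(\lambda_j-\nu\hat p_j)}{\nu^2(1-c_j)^2}.$$
Since $\lambda-\nu\hat\rho=\nu(1-\eta)w$, the $j$th variance differs from $\mu p_j$ by a relative amount $O(K\int_{I_j}|w|)$. The squares of these amounts sum to $O(K\|w\|_2^2)$, which is $o_P(1)$ because $K=o(\sqrt n)$. Together with (9), Lemma 3 shows that rounding $Z$ gives counts $M_j^*$ that are $\approx$ independent Poisson variables with means $\mu p_j$.

Now keep $M_j^*$ of the points in $I_j$, chosen at random. Since $\lambda_j=\nu p_j(1+O(\kappa))$ and $\mu/\nu$ is a constant below one, Chebyshev's inequality shows that this is possible in every cell with probability tending to one. Given all the counts, the points in $I_j$ are i.i.d. with density $\lambda/\lambda_j$. The retained process is therefore $\approx$ Poisson with intensity $\mu p_j\lambda/\lambda_j$ on $I_j$.

By (5), the ratio $\lambda/(\nu\rho)$ varies by $O(\kappa K^{-\beta})$ within a cell. The retained intensity is thus $\mu\rho\{1+O(\kappa K^{-\beta})\}$. By (3) and (8), the process is $\approx\Pi(\mu\rho)$, from which we choose $N$ points. □

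For $\beta>1$, the error caused by simulation can be estimated well enough to serve as part of the sampling noise of the recovered PITs. Let $\mathcal H$ be the Hilbert space of absolutely continuous functions with $u(0)=u(1)=0$ and finite norm $\|u'\|_2$. Define

$$\Lambda(\rho)=\sup_{u\in\mathcal H\setminus\{0\}}\frac{\int_0^1\{(\rho u)'\}^2/\rho}{\int_0^1(u')^2},\qquad N_\rho=\Big(\frac1n+\frac{\Lambda(\rho)}s\Big)^{-1}.\tag{10}$$

For intuition, $\rho$ can be moved in the direction $(\rho u)'$ by perturbing either $F$ or $G$. The numerator in (10) is the Fisher information in one real output about the first perturbation. The denominator is the information in one simulated output about the second.

The number $\sqrt{\Lambda(\rho)}$ is the norm of the map $u\mapsto\sqrt\rho\,u'+\rho'u/\sqrt\rho$ from $\mathcal H$ to $L^2$. Since $\|u\|_\infty\le\|u'\|_2$, it follows that $\Lambda$ is Lipschitz on $\Theta_\beta$ for the norm $\|\rho\|_\infty+\|\rho'\|_\infty$. Moreover,

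$$1\le\max\rho\le\Lambda(\rho)\le4L^2/b,\tag{11}$$

where the middle inequality follows by concentrating $u$ near a maximizer of $\rho$.

**Theorem 11** Suppose Assumption 1 holds with $\beta>1$. Let $\varepsilon\in(0,1)$ and $\min(n,s)\to\infty$.

(a) A randomized procedure based on ranks returns an integer $\hat N$ and $\hat N$ points such that $\mathbb P(\hat N\ge(1-\varepsilon)N_\rho)\to1$ uniformly, and the law of the points given $\hat N$ is $\approx Q_\rho^{\hat N}$.

(b) If $\rho_0\in\Theta_\beta$ and $N\ge(1+\varepsilon)N_{\rho_0}$, then $\liminf\delta(n,s,N)>0$. This remains true when $\rho$ in (1) is restricted to any fixed sup-norm neighborhood of $\rho_0$ in $\Theta_\beta$.

In particular, let $\Lambda^*=\sup_{\Theta_\beta}\Lambda$. Then $N$ PITs are recoverable if $\limsup N(1/n+\Lambda^*/s)<1$, and are not recoverable if $\liminf N(1/n+\Lambda^*/s)>1$.

*Proof.* For Part (a), we may assume $\beta\le3/2$, since lowering $\beta$ enlarges the class. For a small constant $\gamma$, discard observations until neither sample exceeds $1/\gamma$ times the other. Then spend a fraction $\gamma$ of each on a pilot. By (11), these steps change $N_\rho$ by a factor $1-O(\gamma)$. It therefore suffices to achieve $\hat N=(1+o_P(1))N_\rho$ when $n\asymp s$ and an independent pilot is given. We condition on that pilot.

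Take $K=\lfloor n^a\rfloor$ with $1/(2\beta)<a<1/2$, and Poissonize the real sample with mean $\nu=n-n^{2/3}$. Let $M_j$ count the $U_i$ in $(q_{j-1},q_j]$, with $q_j$ as in (4). These counts are determined by the ranks. Given the simulated sample, they are independent Poisson variables with means $\nu\pi_j$.

We first approximate their unconditional law. Because $\rho$ is Lipschitz, Lemma 2 and Taylor's formula give, uniformly in $j$,
$$\pi_j=p_j+\zeta_j/\sqrt s+O_P(\log s/s),\qquad \zeta_j=\Delta_j(\rho B).$$
The term $\rho B$ is familiar from the limit theory of ROC curves (Hsieh and Turnbull 1996). Since $\mathbb E\zeta_j^2=O(1/K)$, we obtain
$$\sum_j\Big(\frac{\pi_j}{p_j}-1\Big)^2+\nu\sum_j\frac{(\pi_j-p_j-\zeta_j/\sqrt s)^2}{p_j}=O_P\Big(\frac{K^2\log^2n}{n}\Big)=o_P(1).$$
Write $\Gamma=\operatorname{diag}(p_j)$ and $S_\rho=\operatorname{Cov}(\zeta)$. Apply Lemma 3 given the simulated sample and $B$, and then integrate these out. This shows that

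$$(M_j+J_j)_{j\le K}\approx\mathcal N\big(\nu p,\ \nu\Gamma+\nu^2S_\rho/s\big).\tag{12}$$

Define $T_\rho:\mathcal H\to\mathbb R^K$ by $(T_\rho u)_j=\Delta_j(\rho u)$. The covariance function of $B$ is the reproducing kernel of $\mathcal H$, so $S_\rho=T_\rho T_\rho^*$. The Cauchy-Schwarz inequality on each cell gives
$$\sum_j\frac{(T_\rho u)_j^2}{p_j}\le\int\frac{\{(\rho u)'\}^2}{\rho}\le\Lambda(\rho)\|u'\|_2^2.$$
Hence $\Lambda(\rho)\Gamma-S_\rho$ is positive semidefinite, and $T_\rho$ has operator norm $O(K^{-1/2})$. The same statements hold for $\hat\rho$ and $\hat\Gamma=\operatorname{diag}(\hat p_j)$.

Let $\hat\Lambda=\Lambda(\hat\rho)$ and $\mu=(1/\nu+\hat\Lambda/s)^{-1}$. We can therefore generate an independent vector $E$ and form
$$Z=\frac\mu\nu(M_j+J_j)_{j\le K}+E,\qquad E\sim\mathcal N\Big(0,\ \frac{\mu^2}{s}\big(\hat\Lambda\hat\Gamma-S_{\hat\rho}\big)\Big).$$
By (12), $Z\approx\mathcal N(\mu p,\Sigma)$, where
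$$\Sigma-\mu\Gamma=\frac{\mu^2}{s}\big\{\hat\Lambda(\hat\Gamma-\Gamma)+S_\rho-S_{\hat\rho}\big\}.$$

To bound this difference, note that $\|\hat\Gamma-\Gamma\|_F\le\|w\|_\infty/\sqrt K$. Also $T_\rho-T_{\hat\rho}=T_w$, so $\|S_\rho-S_{\hat\rho}\|_F\le CK^{-1/2}\|T_w\|_F$, and
$$\|T_w\|_F^2=\sum_j\mathbb E\{\Delta_j(wB)\}^2\le2\|w\|_\infty^2+2\|w'\|_\infty^2/K.$$
Using $\mu\le s$ and $p_j\ge b/K$, we conclude that
$$\big\|(\mu\Gamma)^{-1/2}(\Sigma-\mu\Gamma)(\mu\Gamma)^{-1/2}\big\|_F\le C\big(\sqrt K\|w\|_\infty+\|w'\|_\infty\big).$$
This is $o_P(1)$ by Lemma 4, because $\sqrt K\le n^{1/4}$ and $\beta/(2\beta+2)>1/4$. By Lemma 3, rounding $Z$ gives counts that are $\approx$ independent Poisson variables with means $\mu p_j$.

Place each point counted in cell $j$ at $(j-1/2+J+J')/K$, using fresh independent copies $J,J'$ for every point, and reflect at 0 and 1. The result is $\approx\Pi(\mu\rho_K)$. Here $\rho_K$ interpolates the values $Kp_j$ linearly between cell midpoints and is constant on the two outer half-cells. The error $\rho_K-\rho$ is $O(K^{-\beta})$ between midpoints and $O(1/K)$ on those half-cells. Thus
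$$\|\rho_K-\rho\|_2^2=O(K^{-2\beta}+K^{-3})=o(1/n),$$
and by (3) the process is $\approx\Pi(\mu\rho)$. Choose $\hat N=\lfloor\mu-\mu^{2/3}\rfloor$ of its points. This number depends only on the pilot, and $\hat\Lambda=\Lambda(\rho)+o_P(1)$. Part (a) follows.

For Part (b), we first smooth $\rho_0$. Average $\rho_0((1-\gamma)t+\gamma y)$ over $y$, using an infinitely differentiable density compactly supported in $(0,1)$. Then mix the result with a small amount of the uniform density and renormalize. For small $\gamma$, this gives an infinitely differentiable density that satisfies both constraints of $\Theta_\beta$ strictly. It can be made to approximate $\rho_0$ and $\rho_0'$ uniformly. By continuity of $\Lambda$, we may assume that $\rho_0$ itself has these properties, at the cost of halving $\varepsilon$.

Choose an infinitely differentiable $u$, compactly supported in $(0,1)$, that nearly attains the supremum in (10). Normalize it so that $\int\{(\rho_0u)'\}^2/\rho_0=1$. Put $\Lambda'=1/\|u'\|_2^2$ and $N'=(1/n+\Lambda'/s)^{-1}$. We can arrange that $N\ge(1+\varepsilon/4)N'$.

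Let $h=(N')^{-1/2}$ and $\vartheta=N'\Lambda'/s$, so that $1-\vartheta=N'/n$. With $R_0$ the cdf of $\rho_0$, compare the following two pairs on $[0,1]$:
$$F_0=R_0,\quad G_0(x)=x;\qquad F_1=R_0+(1-\vartheta)h\rho_0u,\quad G_1(x)=x-\vartheta hu(x).$$
The relative density of the second pair is
$$\rho_1=(F_1\circ G_1^{-1})'=\rho_0+h(\rho_0u)'+O(h^2).$$
It converges to $\rho_0$ with all derivatives, so it eventually lies in $\Theta_\beta$ and in the given neighborhood.

For the two data laws, the quantity $1-H^2/2$ equals
$$\exp\Big[-\frac{1+o(1)}8\,h^2\Big\{n(1-\vartheta)^2+\frac{s\vartheta^2}{\Lambda'}\Big\}\Big]\longrightarrow e^{-1/8},$$
because the expression in braces is $N'$. For $Q^N_{\rho_0}$ and $Q^N_{\rho_1}$, it equals $\exp[-(1+o(1))Nh^2/8]$, which is at most $e^{-(1+\varepsilon/4)/8}+o(1)$. Inequality (2) completes the proof. □

By (11), $\Lambda=1$ only when $F=G$. In that case $N_\rho$ is the size $ns/(n+s)$ known from two-sample tests. When $F\ne G$ and $s=O(n)$, that formula overstates the recoverable number by a factor bounded away from one.

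If $\rho$ is twice continuously differentiable, integration by parts turns the numerator in (10) into $\int\rho\{(u')^2-(\log\rho)''u^2\}$. Hence $\Lambda=\max\rho$ whenever such a $\rho$ is log-convex. For example, if its maximum is 3, then $s=27n$ runs asymptotically recover any fraction of the PITs below 90%, and no fraction above it. For an oscillating $\rho$, the constant $\Lambda$ can be much larger than $\max\rho$.

## 5 APPLICATION TO THE SPACING ESTIMATOR

The known-$G$ estimator of He and Song (2021) depends on the data only through the PITs. For $N$ of them, it is
$$D_{mN}=\frac1N\sum_{i=1}^N\log\frac{2m/N}{U_{(i+m)}-U_{(i-m)}}+c_{mN}.$$
Indices are truncated to $\{1,\dots,N\}$, and the constant $c_{mN}$ makes the mean zero for uniform data. We quote their result for the pair of densities $\rho$ and 1.

**Lemma 12** (Theorem 8 in He and Song (2021)) Suppose $\rho\in\Theta_1$, $N\to\infty$ and $m/\log N\to\infty$.

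(a) If $\rho\not\equiv1$ and $m=o(N^{1/2})$, then $N^{1/2}\big(D_{mN}-\int\rho\log\rho\big)\xrightarrow{D}\mathcal N(0,\operatorname{Var}[\log\rho(U)])$.

(b) If $\rho\equiv1$ and $m=o(N^{1/3})$, then $(mN)^{1/2}D_{mN}\xrightarrow{D}\mathcal N(0,1/6)$.

**Corollary 13** Suppose Assumption 1 holds, $G$ is unknown, and $D_{mN}$ is computed from recovered PITs, with $m=m(N)$ as in Lemma 12.

(a) If $\beta=1$ and $s=\omega(n)$, both CLTs hold for some $N=(1-o(1))n$.

(b) If $\beta>1$ and $\min(n,s)\to\infty$, both CLTs hold with $N$ equal to the $\hat N$ of Theorem 11.

*Proof.* In case (a), Theorem 10 recovers $\lfloor(1-\varepsilon)n\rfloor$ PITs for every fixed $\varepsilon\in(0,1)$, and hence also for some sequence $\varepsilon\to0$. A vanishing change in total variation preserves the limits in Lemma 12. In case (b), apply the same argument given $\hat N$, which tends to infinity in probability. □

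For a positive Lipschitz relative density, using recovered PITs in place of the empirical cdf thus lowers the sufficient budgets from $\omega(n^2)$ and $\omega(n^{8/3})$ to $\omega(n)$. The proof uses no special property of spacings, so it applies equally to other statistics with a known limit law under exact PITs.

Our results are asymptotic, and the procedures are randomized and require the class $\Theta_\beta$ to be specified. We have not examined their finite-sample performance. The bound on the density ratio also matters in practice. In the third experiment of He and Song (2021), the ratio exceeds $e^{100}$ at the right end of the support. By (11), so does $\Lambda$, and Theorem 11 gives no useful guarantee there at any feasible budget.
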